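\documentclass[a4paper]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Generating a quantum ensemble from its average state\\ via a small latent register}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for quantum ensembles need many identical copies of each sampled pure state, which the average mixed state does not appear to provide. We show that it does provide them, at asymptotically no loss. A polynomial-time channel takes $T=(1+\gamma)Mk+O(k^2/\gamma^3)$ copies of an arbitrary unknown state $\rho$ and returns $M$ independent random pure states, each in a random number of identical copies with mean $k$. Weighted by multiplicity, these states follow the Scrooge ensemble, whose average is $\rho$. The whole output has trace-distance error $O(T^2e^{-\sqrt T})$, regardless of the dimension, rank and spectrum of $\rho$. For sufficiently mixed states and at least logarithmically large $k$, the same cost gives exactly $k$ copies of each sample. In large dimension, both terms $Mk$ and $k^2$ are necessary for that task, whichever ensemble is generated. We then make the channel trainable. Any ensemble can be generated from its average state, with small optimal transport loss and nearly one output register per input register, using training data of size polynomial in the inverse accuracy and in the covering number of its support. No assumption on circuit complexity is needed. The model consumes copies of the average state, and we prove that its rate of consumption is asymptotically optimal.
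\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum data often come as an ensemble, that is, a probability distribution over pure states. A generative model for such data should produce states with the right distribution. It should also be able to produce the same sample many times, because fidelities and other nonlinear quantities cannot be estimated from one copy. Tezuka, Uno and Yamamoto \cite{TUY} proposed such a model, a parameterized circuit with classical latent variables that is trained with an optimal transport loss (OTL). Later work studied the expressive power of latent-variable circuits \cite{Tran} and the cost of estimating distances between ensembles \cite{Yao}.

The starting point of Ref.~\cite{TUY} is that averaging an ensemble into one density matrix $\rho$ destroys its structure, so that a source of $\rho$ is not a generator for the ensemble. This leads to two strong requirements. The data states must be preparable by a circuit that can be trained, and fresh identical copies of every training state must be supplied at every step. The same work asks what coherent access and quantum memory would change. Here we study the basic form of that question: given single copies drawn from an unknown ensemble, or equivalently copies of $\rho$, which ensembles can a quantum processor generate, and at what cost?

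The Schr\"odinger--HJW theorem \cite{HJW} says that every ensemble with average $\rho$ arises from measuring the auxiliary register of a purification. The random purification channel \cite{TWZ,PSTW} turns copies of $\rho$ into copies of one random purification. However, the auxiliary dimension is at least the rank of $\rho$, which can be $2^n$ for $n$ qubits. One may then wait exponentially long for a measurement outcome to occur twice. Another method is to project $\rho^{\otimes k}$ onto the symmetric subspace, but for a highly mixed state this succeeds with probability about $1/k!$.

Several other coherent transformations of unknown states are related to our question. Purity amplification produces approximate copies of a spectrally isolated eigenvector at a cost independent of the dimension \cite{LTHC}. The universal emulator \cite{ML} acts on the span of unknown sample states and spends many samples per use. Optimal asymptotic conversion rates are known for pure states under a fixed compact symmetry group \cite{YMST} and for unknown mixed qubits \cite{KM}. To our knowledge, these results do not generate repeatable samples from an ensemble of an arbitrary $\rho$ at a cost independent of its rank.

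In this paper we show that an auxiliary register of dimension $O(\sqrt T)$ is enough for $T$ copies of any state. We call it the latent register. We run the random purification circuit with this dimension, even when it is far below the rank. The result is in general not a mixture of copies of pure states. Our main observation is that it becomes one, up to a tiny error, once a Gaussian random matrix is applied to the latent registers. The circuit is due to Refs.~\cite{TWZ,PSTW}, and the fact that $T$ copies reveal a rank of only $O(\sqrt T)$ is familiar from spectrum testing \cite{OWtest}. The proof uses Gaussian interpolation in the manner of Slepian and Stein.

The algorithm is given in Section~\ref{sec:alg}. Section~\ref{sec:analysis} proves the main theorem: for every $\rho$, a dataset of $M$ independent samples with $k$ copies each on average costs $O(Mk+k^2)$ copies, and $(1+o(1))Mk$ copies when $M/k\to\infty$. The same section treats a prescribed number of copies per sample and proves lower bounds for that task in large dimension. Section~\ref{sec:training} trains a measurement on the latent register so that the output follows a given ensemble, and determines the optimal conversion rate. Unlike the circuit of Ref.~\cite{TUY}, our model keeps consuming quantum input while it generates. Theorem~\ref{th:lower} shows that this is unavoidable when the states are arbitrary. Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendices.

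\section{Preliminaries}

We fix the notions of ensemble and dataset in Sec.~\ref{sec:ens} and recall the representation theory we need in Sec.~\ref{sec:schur}. A \emph{register} has Hilbert space $\HH=\CC^D$ with $D=2^n$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and trace distance is $\frac12\|\cdot\|_1$. The letters $C$ and $c$ denote positive universal constants.

\subsection{Quantum Ensemble and Optimal Transport Loss}
\label{sec:ens}

The \emph{average state} of an ensemble $\mu$ is $\int\ket\phi\bra\phi\,d\mu(\phi)$. A \emph{dataset} consists of classical multiplicities $K_1,\dots,K_M$ and registers in the state $\bigotimes_p\ket{\phi_p}^{\otimes K_p}$. Its ensemble gives $\phi_p$ a weight proportional to $K_p$. A random dataset is identified with its density operator. Thus, generating a random dataset does not mean knowing the vectors $\phi_p$.

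\begin{definition}[Optimal transport loss \cite{TUY}]
With the ground cost $c_{\rm tr}(\psi,\phi)=\sqrt{1-|\braket{\psi|\phi}|^2}$, the OTL between two ensembles is $\mathcal L(\mu,\nu)=\min_\pi\int c_{\rm tr}\,d\pi$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$.
\end{definition}

This loss is a metric. The local ground cost of Ref.~\cite{TUY} is at most $c_{\rm tr}$, so our upper bounds on the loss apply to it too.

\begin{definition}[Scrooge ensemble \cite{JRW,GLTZ} and Gaussian sample]
Let $g\in\HH$ be a centered circular complex Gaussian vector with $\E gg^\dagger=\rho$. The Scrooge ensemble $\mathsf S_\rho$ is defined by
\begin{equation}
\int f\,d\mathsf S_\rho=\E\big[\|g\|^2f(g/\|g\|)\big].
\end{equation}
A Gaussian sample of mean size $k$ consists of $K$ copies of $\phi=g/\|g\|$, where $K$ is Poisson distributed with mean $k\|g\|^2$ given $g$.
\end{definition}

The average state of $\mathsf S_\rho$ is $\rho$. We have $\E[Kf(\phi)]=k\int f\,d\mathsf S_\rho$, so Gaussian samples follow $\mathsf S_\rho$ when counted with multiplicity. The Scrooge ensemble has the least accessible information among ensembles with average $\rho$ \cite{JRW}, and it describes wave functions in thermal equilibrium \cite{GLTZ,Mark}.

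We will use the following tail bound \cite[Sec.~6.2]{AS}. If $Z\in\CC^{M\times m}$ has independent standard complex Gaussian entries, with $\E|Z_{pq}|^2=1$, then for $x>0$
\begin{equation}
\Pr\big[\|Z\|\ge\sqrt M+\sqrt m+x\big]\le e^{-x^2}.
\label{eq:ginibre}
\end{equation}

\subsection{Schur--Weyl Duality}
\label{sec:schur}

Under the commuting actions of $U(D)$ and the symmetric group $S_l$,
\begin{equation}
\HH^{\otimes l}=\bigoplus_\lambda V_\lambda^D\otimes P_\lambda,\qquad
\rho^{\otimes l}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes I_{P_\lambda},
\end{equation}
where $\lambda$ ranges over the Young diagrams with $l$ boxes and at most $D$ rows. We realize $P_\lambda$ by real orthogonal matrices and write $\Phi_\lambda$ for the projector onto the maximally entangled vector in $P_\lambda\otimes P_\lambda$. Up to a scalar, this is the only invariant vector there.

Measuring $\lambda$ on $\rho^{\otimes T}$ gives a random diagram, about which we use two known facts \cite{OWtest,OWtomo}. First, its number of rows has the law of the length of the longest strictly decreasing subsequence of $T$ independent letters drawn from the spectrum of $\rho$. A union bound gives
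\begin{equation}
\Pr[\lambda\text{ has at least }h\text{ rows}]\le\binom Th\frac1{h!}\le\Big(\frac{e^2T}{h^2}\Big)^h .
\label{eq:rows}
\end{equation}
Second, if $\rho$ is maximally mixed on a subspace of dimension $r$, then the length of the first row satisfies
\begin{equation}
\E\lambda_1\le T/r+2\sqrt T.
\label{eq:firstrow}
\end{equation}

\section{Algorithm for generating an ensemble from the average state}
\label{sec:alg}

Section~\ref{sec:latent} attaches the latent registers, and Sec.~\ref{sec:gen} uses them to generate samples.

\subsection{Latent register of small dimension}
\label{sec:latent}

\begin{definition}[Latent extension]
\label{def:ext}
Given $l$ registers and an integer $m$, measure $\lambda$, and fail if it has more than $m$ rows. Otherwise discard the factor $P_\lambda$, prepare $\Phi_\lambda$ and the maximally mixed state on $V_\lambda^m$, and apply the inverse Schur transforms of $\HH^{\otimes l}$ and $(\CC^m)^{\otimes l}$. On input $\rho^{\otimes l}$, the subnormalized output is
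\begin{equation}
\Omega_l=\bigoplus_{\lambda:\ \text{at most $m$ rows}}(\dim P_\lambda)\,\pi_\lambda(\rho)\otimes\frac{I_{V_\lambda^m}}{\dim V_\lambda^m}\otimes\Phi_\lambda .
\label{eq:Omega}
\end{equation}
It is supported on $\Sym^l(\HH\otimes\CC^m)$. We set $\Omega_0=1$.
\end{definition}

These are the steps of the random purification circuit \cite{TWZ,PSTW}. For $m\le{\rm poly}(T)$ and $l\le T$, they can be implemented to accuracy $\delta$ with ${\rm poly}(n,T,\log(1/\delta))$ gates. If $\rho$ has rank at most $m$, then $\Omega_l$ consists of $l$ copies of a random purification.

By Eq.~\eqref{eq:rows}, the circuit almost never fails once $m\ge5\sqrt l$, whatever the rank. Its output then need not be close to a mixture of identical pure states. Indeed, a pure state on $\HH\otimes\CC^m$ has a marginal of purity at least $1/m$, while the system marginal of $\Omega_l$ is nearly $\rho^{\otimes l}$ and $\rho$ may have far smaller purity. One property of a true purification does survive: discarding one latent register leaves an almost independent copy of $\rho$.

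\begin{proposition}
\label{pr:cons}
Let $\Tr_{\rm lat}$ be the trace over the last latent register. For every state $\rho$ and all $l,m\ge1$,
\begin{equation}
\Tr_{\rm lat}\Omega_l\le\Omega_{l-1}\otimes\rho .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:cons}. The traces of the two sides differ by at most the failure probability.

\subsection{Generation Algorithm}
\label{sec:gen}

For a matrix $B\in\CC^{M\times m}$ with $\|B\|\le1$, \emph{filtering by $B$} means the following. Measure each latent register with the Kraus operators $B$ and $\sqrt{I-B^\dagger B}$. Keep it and its system register on the first outcome, and discard both on the second. Algorithm~\ref{alg:gen} filters the latent extension by a Gaussian matrix, whose rows act as the classical latent variables of the $M$ samples. On failure it outputs no registers.

\begin{algorithm}[ht]
\caption{Generation from the average state}
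\label{alg:gen}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE $T$ copies of $\rho$, number of samples $M$, mean size $k$
\ENSURE A dataset of $M$ samples
\STATE Set $m=\lceil5\sqrt T\rceil$, $s=(\sqrt M+5T^{1/4})^2$ and $t=ks$.
\STATE Draw a standard complex Gaussian matrix $Z\in\CC^{M\times m}$. Continue with probability $\chi(Z)=\min\{1,\max\{0,\sqrt s-\|Z\|\}\}$, and otherwise fail.
\STATE Draw a Poisson number $l$ with mean $t$. Fail if $l>T$.
\STATE Apply the latent extension of dimension $m$ to $l$ of the copies.
\STATE Filter by $Z/\sqrt s$.
\STATE Measure each remaining latent register in the standard basis of $\CC^M$, and group the system registers by outcome.
\end{algorithmic}
\end{algorithm}

\section{Performance analysis of the algorithm}
\label{sec:analysis}

We bound the error of Algorithm~\ref{alg:gen} in Sec.~\ref{sec:error}, fix the number of copies per sample in Sec.~\ref{sec:fixed}, and prove lower bounds in Sec.~\ref{sec:opt}.

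\subsection{Approximation error as a function of the number of copies}
\label{sec:error}

\begin{theorem}[Generation from the average state]
\label{th:main}
Let $T$ and $M$ be positive integers, and let $k\ge1$ be a real number with
\begin{equation}
T\ge k\big(\sqrt M+6T^{1/4}\big)^2 .
\label{eq:cond}
\end{equation}
For every $n$ and every $n$-qubit state $\rho$, the following hold up to trace distance $12T^2e^{-\sqrt T}$.
\begin{enumerate}
\item[(i)] After step 5, the algorithm holds $J$ copies of the pure state $G/\|G\|$. Here $G=\sum_{p=1}^Mg_p\otimes e_p$, the vectors $g_p$ are independent Gaussians of covariance $\rho$, and $J$ is Poisson with mean $k\|G\|^2$ given $G$.
\item[(ii)] After step 6, it holds $M$ independent Gaussian samples of mean size $k$.
\end{enumerate}
The algorithm can be implemented to accuracy $\delta$ with ${\rm poly}(n,T,\log(1/\delta))$ gates. For every $0<\gamma\le1$, condition \eqref{eq:cond} holds if
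\begin{equation}
T\ge(1+\gamma)Mk+Ck^2/\gamma^3 .
\label{eq:cost}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The error refers to the entire dataset, so it also covers tests that act jointly on all samples. The dataset has $Mk$ registers on average. Hence only a vanishing fraction of the input is lost when $M/k\to\infty$.

Part (i) is a substitute for random purification. Taking $M$ of order $\sqrt T/\gamma^2$ converts $T$ copies of any mixed state into, on average, $(1-\gamma)T$ copies of one random pure state. Its auxiliary register has only $\frac12\log_2T+O(\log(2/\gamma))$ qubits. Its marginal is a normalized sample covariance of $\rho$, which is close to $\rho$ in Frobenius norm. The auxiliary register is small enough for tomography, and Section~\ref{sec:training} relies on this.

\subsection{Samples with a prescribed number of copies}
\label{sec:fixed}

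Rejection sampling on the multiplicities turns Gaussian samples into Scrooge samples with exactly $k$ copies. Write $\mathsf S_\rho^{(k)}=\int(\ket\phi\bra\phi)^{\otimes k}d\mathsf S_\rho(\phi)$.

\begin{corollary}[Sampling the Scrooge ensemble]
\label{co:scrooge}
Let $k$ and $M$ be positive integers and $0<\eps,\gamma\le1/2$. Each of the following states can be prepared to trace distance $\eps$ from copies of an unknown $\rho$, in time polynomial in $n$ and the number of copies.
\begin{enumerate}
\item[(i)] For every $\rho$, the state $\mathsf S_\rho^{(k)}$, from $O(k^2/\eps)$ copies.
\item[(ii)] If $k$ and $1/\|\rho\|$ are both at least $C\gamma^{-2}\ln(2M/\eps)$, the state $(\mathsf S_\rho^{(k)})^{\otimes M}$, from $(1+\gamma)Mk+O(k^2/\gamma^3)$ copies.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:scrooge}. In particular, any efficient sampler of a mixed state, such as a Gibbs sampler, yields an efficient sampler of polynomially many identical copies of a Scrooge-distributed pure state, to inverse polynomial error.

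\subsection{Optimality of the number of copies}
\label{sec:opt}

Let $\mathcal C$ be any channel from $T$ registers to $J$ registers, and define its twirl by
\begin{equation}
\overline{\mathcal C}(X)=\int U^{\dagger\otimes J}\,\mathcal C\big(U^{\otimes T}XU^{\dagger\otimes T}\big)\,U^{\otimes J}\,dU .
\end{equation}
If $\mathcal C$ meets one of our trace-distance guarantees for all unitary rotations of an instance, then so does $\overline{\mathcal C}$, by convexity.

\begin{theorem}[Limits on all channels]
\label{th:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $D>T+1$. For all states $\rho_1,\dots,\rho_T$, the one-register marginals $\omega_1,\dots,\omega_J$ of $\overline{\mathcal C}(\rho_1\otimes\dots\otimes\rho_T)$ satisfy
\begin{equation}
\sum_{j=1}^J\omega_j\le\sum_{l=1}^T\rho_l+\frac{J(J+1)}{D-T-1}\,I .
\label{eq:conserve}
\end{equation}
\item[(ii)] Let $J=k$, let $\rho$ be maximally mixed on a subspace of dimension $r$, and let $D\ge4r^2(T+k)^2$. If $\Pi$ projects onto the $k$-th symmetric power of that subspace, then
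\begin{equation}
\Tr\big[\Pi\,\overline{\mathcal C}(\rho^{\otimes T})\big]\le\Pr[\lambda_1\ge k]+\frac{2rk^2}{D}.
\label{eq:ulam}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that a channel, for every $\rho$ as in (ii), returns within trace distance $\eps$ a dataset of $M$ samples with $k$ copies each, drawn from \emph{any} ensemble with average $\rho$. The members of such an ensemble lie in the support of $\rho$. Take the trace of Eq.~\eqref{eq:conserve} over this support. Then apply Eq.~\eqref{eq:ulam} to the first sample, together with Eq.~\eqref{eq:firstrow} and Markov's inequality. We obtain
\begin{equation}
T\ge(1-\eps)Mk-o(1),\qquad T/r+2\sqrt T\ge(1-\eps)k-o(1),
\end{equation}
where $o(1)$ stands for ${\rm poly}(r,T,M,k)/2^n$. Thus a protocol that works for all large ranks and dimensions needs
\begin{equation}
T\ge\max\big\{(1-\eps)Mk,\ (1-\eps)^2k^2/4\big\}.
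\end{equation}
The cost in Corollary~\ref{co:scrooge}(ii) is therefore of the optimal order $\Theta(Mk+k^2)$ at fixed $\gamma$, and the coefficient of $Mk$ is optimal as $\gamma,\eps\to0$. The cost in Corollary~\ref{co:scrooge}(i) is optimal in $k$ at fixed $\eps$.

\section{Training of the generative model and application to low-dimensional ensembles}
\label{sec:training}

The average state does not tell us which of its ensembles is wanted. We now supply this information through a training set whose size does not grow with the amount of data generated.

\subsection{Learning Algorithm}

As in Ref.~\cite{TUY}, we have $N_s$ copies of each of the unknown states $\psi_1,\dots,\psi_M$. Let $\sigma=\frac1M\sum_i\ket{\psi_i}\bra{\psi_i}$. We also have $T$ copies of an unknown state $\rho$, which may differ from $\sigma$.

Theorem~\ref{th:main}(i) provides copies of a pure state $\sum_pAe_p\otimes e_p$, where $A$ is an unknown matrix with few columns. Measuring the latent register realizes the implicit generative model $v\mapsto Av/\|Av\|$. To train it, we estimate $A^\dagger A$ by tomography of the latent register and estimate $A^\dagger\psi_i$ by swap tests. Ridge regression then gives latent vectors $v_i$ with $Av_i\approx\psi_i$ on average. No gradient descent is involved.

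\begin{theorem}[Generation of a given ensemble]
\label{th:train}
Let $0<\eps\le1/10$, $0<R\le1$, and $r,M\in\mathbb N$, and put $\eta=R\eps^2/r$. There are $N_s={\rm poly}(1/\eta)\ln(2M)$ and $T_0={\rm poly}(M/\eta)$, independent of $n$, such that for every $T\ge T_0$ a protocol with ${\rm poly}(n,T)$ gates has the following property. Suppose that the $r$ largest eigenvalues of $\sigma$ sum to at least $1-\eps^2$, and that
\begin{equation}
R\sigma\le\rho+\eta I .
\label{eq:promise}
\end{equation}
Then the output is within trace distance $C\eps$ of a mixture of datasets $\bigotimes_{i=1}^M\ket{\phi_i}^{\otimes K_i}$, each of which satisfies
\begin{equation}
\frac1M\sum_ic_{\rm tr}(\psi_i,\phi_i)\le C\eps,\qquad\sum_i\Big|K_i-\frac{RT}M\Big|\le C\eps RT .
\label{eq:good}
\end{equation}
In particular, each such dataset has at least $(1-C\eps)RT$ registers, and its OTL to the training ensemble is $O(\eps)$.
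\end{theorem}

The proof is in Appendix~\ref{app:train}. The eigenvalue condition always holds with $r=M$, and nothing is assumed about the rank of $\rho$.

The rate cannot be improved. Suppose that a protocol returns $J=RT$ registers whose mean marginal is within trace distance $\eps$ of $\sigma$, and does so for all unitary rotations of the instance. Apply Eq.~\eqref{eq:conserve} to its $T+MN_s$ inputs. As $n\to\infty$, this gives
\begin{equation}
R\sigma\le\rho+\big(R\eps+MN_s/T+o(1)\big)I .
\end{equation}
Now fix an instance, embed it in $n$ qubits by an unknown isometry, and let $n\to\infty$, then $T\to\infty$, and then $\eps\to0$. The optimal number of output registers per copy of $\rho$ is exactly
\begin{equation}
R^\star=\max\{R:\ R\sigma\le\rho\}.
\end{equation}
It depends on the target ensemble only through its average, and it equals one when $\sigma=\rho$.

\subsection{Ensembles of low latent dimension}

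\begin{corollary}
\label{co:latent}
Let $0<\eps\le1/10$, and let $\mu$ be an unknown ensemble whose support is covered by $r$ balls of $c_{\rm tr}$-radius $\eps$. Take ${\rm poly}(r/\eps)$ independent training states from $\mu$, with ${\rm poly}(r/\eps)$ copies each, and any number $T\ge{\rm poly}(r/\eps)$ of copies of the average state of $\mu$. With ${\rm poly}(n,T)$ gates, one can generate a state within trace distance $C\eps$ of a mixture of datasets, each with at least $(1-C\eps)T$ registers and with OTL at most $C\eps$ to $\mu$.
\end{corollary}

Suppose that $\mu$ is the law of $\psi(z)$ for a random $z\in[0,1]^{N_z}$, where $c_{\rm tr}(\psi(z),\psi(z'))\le\Lambda\|z-z'\|_\infty$. Then one can take $r=\lceil\Lambda/\eps\rceil^{N_z}$. For the circuits of Ref.~\cite{TUY}, $\Lambda$ is at most the sum of the absolute values of the trainable parameters. At fixed $N_z$ and with bounded parameters, the training cost is therefore polynomial at any polynomial depth. The corollary also applies when the states have no small circuit.

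The equatorial ensemble $(\ket{0^n}+e^{i\varphi}\ket{1^n})/\sqrt2$ of Ref.~\cite{TUY} shows the roles of the two inputs. From its average state alone, Algorithm~\ref{alg:gen} generates the uniform ensemble on the generalized Bloch sphere. A training set of size ${\rm poly}(1/\eps)$ moves the output to the equator, up to OTL $O(\eps)$, however many registers are generated.

\section{Conclusion}
\label{sec:conclusion}

Copies of any mixed state can be converted efficiently into repeated samples of a pure-state ensemble with the same average. The conversion is asymptotically lossless when the number of samples is much larger than the mean number of copies per sample. For an ensemble with a small covering number, what averaging removes can be restored from a training set of fixed size.

The protocols need coherent processing of all input copies, and we have not analyzed noise in that processing. We have not optimized the polynomials in Theorem~\ref{th:train} or the dependence on $\eps$ in Corollary~\ref{co:scrooge}(i). It would also be useful to know how much quantum memory a streaming version requires.

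\begin{thebibliography}{99}
\bibitem{TUY} H.~Tezuka, S.~Uno, and N.~Yamamoto. Generative model for learning quantum ensemble via optimal transport loss. arXiv:2210.10743, 2022.
\bibitem{Tran} Q.~H.~Tran, K.~Chinzei, Y.~Endo, and H.~Oshima. Latent-conditioned parameterized quantum circuits as universal approximators for distributions over quantum states. arXiv:2605.28690, 2026.
\bibitem{Yao} J.~Yao, P.~Li, X.~Chen, and Q.~Zhuang. Hierarchy of discriminative power and complexity in learning quantum ensembles. arXiv:2601.22005, 2026.
\bibitem{HJW} L.~P.~Hughston, R.~Jozsa, and W.~K.~Wootters. A complete classification of quantum ensembles having a given density matrix. \emph{Phys. Lett. A}, 183:14, 1993.
\bibitem{TWZ} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.
\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.
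\bibitem{LTHC} Z.~Li, E.~Theil, A.~W.~Harrow, and I.~Chuang. Quantum purity amplification for arbitrary eigenstates and multiple outputs. arXiv:2605.21570, 2026.
\bibitem{ML} I.~Marvian and S.~Lloyd. Universal quantum emulator. arXiv:1606.02734, 2016.
\bibitem{YMST} K.~Yamaguchi, Y.~Mitsuhashi, T.~Shitara, and H.~Tajima. Quantum geometric tensor determines the pure-state i.i.d.\ conversion rate in the resource theory of asymmetry for any compact Lie group. arXiv:2411.04766.
\bibitem{KM} S.~Kazi and I.~Marvian. Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests. arXiv:2609.17311, 2026.
\bibitem{OWtest} R.~O'Donnell and J.~Wright. Quantum spectrum testing. In \emph{Proc. STOC}, 2015.
\bibitem{JRW} R.~Jozsa, D.~Robb, and W.~K.~Wootters. Lower bound for accessible information in quantum mechanics. \emph{Phys. Rev. A}, 49:668, 1994.
\bibitem{GLTZ} S.~Goldstein, J.~L.~Lebowitz, R.~Tumulka, and N.~Zangh\`i. On the distribution of the wave function for systems in thermal equilibrium. \emph{J. Stat. Phys.}, 125:1193, 2006.
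\bibitem{Mark} D.~K.~Mark et al. Maximum entropy principle in deep thermalization and in Hilbert-space ergodicity. \emph{Phys. Rev. X}, 14:041051, 2024.
\bibitem{AS} G.~Aubrun and S.~J.~Szarek. \emph{Alice and Bob Meet Banach}. American Mathematical Society, 2017.
\bibitem{OWtomo} R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{Proc. STOC}, 2016.
\bibitem{GKKT} M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng, and J.~A.~Tropp. Fast state tomography with optimal error bounds. \emph{J. Phys. A}, 53:204001, 2020.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{pr:cons}}
\label{app:cons}

\begin{proof}
Let $X_j=\sum_{i<j}(i\,j)$ be the Jucys--Murphy elements acting on the system registers. They are commuting Hermitian operators. The product $H_l=\prod_{j=1}^l(m+X_j)$ acts on the component $\lambda$ as the scalar
\begin{equation}
\prod_{(i,j)\in\lambda}(m+j-i)=\frac{l!\,\dim V_\lambda^m}{\dim P_\lambda},
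\end{equation}
by the hook-content formula. This scalar vanishes exactly when $\lambda$ has more than $m$ rows. Let $H_l^+$ be the pseudoinverse of $H_l$, and let $Q_l$ be its support projector.

Let $\Sigma_l=\sum_{\tau\in S_l}\tau\otimes\tau$, where the two factors permute the system registers and the latent registers. Schur's lemma gives $\Sigma_l=l!\bigoplus_\lambda I_{V_\lambda^D}\otimes I_{V_\lambda^m}\otimes\Phi_\lambda$. Comparing with Eq.~\eqref{eq:Omega}, we find
\begin{equation}
\Omega_l=\Sigma_lH_l^+\rho^{\otimes l}.
\end{equation}
The coset decomposition of $S_l$ gives $\Sigma_l=\Sigma_{l-1}\big(I+\sum_{i<l}(i\,l)\otimes(i\,l)\big)$. The partial trace of a swap is the identity, so $\Tr_{\rm lat}\Sigma_l=\Sigma_{l-1}(m+X_l)$. Also, $H_l=H_{l-1}(m+X_l)$ implies $(m+X_l)H_l^+=H_{l-1}^+Q_l$. Hence
\begin{equation}
\Tr_{\rm lat}\Omega_l=\Sigma_{l-1}H_{l-1}^+Q_l\,\rho^{\otimes l}=(\Omega_{l-1}\otimes\rho)\,Q_l .
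\end{equation}
The projector $Q_l$ commutes with $\rho^{\otimes l}$ and with every permutation of the system registers. It therefore commutes with the positive operator $\Omega_{l-1}\otimes\rho$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

We regard a system register together with its latent register as one boson. Thus we work in the Fock space $\bigoplus_l\Sym^l(\HH\otimes\CC^m)$, with annihilation operators $a_{iq}$, and in the Fock space with $M$ in place of $m$, with annihilation operators $a_{ip}$. The indices $i,j$ refer to $\HH$, the index $q$ to $\CC^m$, and the index $p$ to $\CC^M$. An operator on Fock space is called \emph{finite} if it is block diagonal in the particle number and has finitely many nonzero blocks.

For a one-particle vector $\alpha$, let
\begin{equation}
\mathsf P(\alpha)=e^{-\|\alpha\|^2}\bigoplus_{l\ge0}\frac{(\alpha\alpha^\dagger)^{\otimes l}}{l!}.
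\end{equation}
This state holds a Poisson number of copies of $\alpha/\|\alpha\|$. It is the coherent state of amplitude $\alpha$ averaged over the global phase of $\alpha$. The usual coherent-state identities give, for any two modes $x$ and $y$,
\begin{equation}
a_x\mathsf P(\alpha)a_y^\dagger=\alpha_x\bar\alpha_y\mathsf P(\alpha),\qquad
\frac{\partial^2\mathsf P(\alpha)}{\partial\alpha_x\partial\bar\alpha_y}=\big[a_x^\dagger,[\mathsf P(\alpha),a_y]\big].
\label{eq:coherent}
\end{equation}
The target state in part (i) is $\Theta=\E\,\mathsf P(\sqrt kG)$.

Let $\mathcal F_B$ denote filtering by $B$, where $B$ acts on the latent factor. On $l$ particles it applies
\begin{equation}
X\mapsto BXB^\dagger\oplus\Tr[(I-B^\dagger B)X]
\label{eq:onefilter}
\end{equation}
to each particle, and then a fixed channel that deletes the discarded ones. Thus, for finite $X$, the operator $\mathcal F_B(X)$ is a polynomial in $B$ and $\bar B$. This defines $\mathcal F_B$ for all $B$, and it is a channel when $\|B\|\le1$. The binomial theorem gives
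\begin{equation}
\mathcal F_B(\mathsf P(\alpha))=\mathsf P(B\alpha).
\label{eq:thin}
\end{equation}
For $\|B\|\le1$, the derivative of the map \eqref{eq:onefilter} in a direction $B'$ has diamond norm at most $4\|B'\|$. By the product rule, if $X$ has at most $T$ particles, then
\begin{equation}
\|\partial_{B'}\mathcal F_B(X)\|_1\le4T\|B'\|\,\|X\|_1 .
\label{eq:grad}
\end{equation}

For an operator $X$ on Fock space and an operator $W=\sum_{ij}\ket i\bra j\otimes W_{ij}$ with one extra system register, define
\begin{equation}
\mathcal E(X)=\sum_{i,j}\ket i\bra j\otimes\sum_qa_{iq}Xa_{jq}^\dagger,\qquad
\mathcal D(W)=\sum_{p=1}^M\sum_{i,j}\big[a_{ip}^\dagger,[W_{ij},a_{jp}]\big].
\end{equation}
On $l$ particles, $\mathcal E(X)=l\Tr_{\rm lat}X$, up to the order of the tensor factors.

\begin{lemma}
\label{le:laplace}
Let $\Delta=\sum_{p,q}\partial^2/\partial B_{pq}\partial\bar B_{pq}$. For every finite $X$,
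\begin{equation}
\Delta\mathcal F_B(X)=\mathcal D\big(({\rm id}\otimes\mathcal F_B)(\mathcal E(X))\big).
\end{equation}
\end{lemma}

\begin{proof}
First take $X=\mathsf P(\alpha)$. We have $(B\alpha)_{ip}=\sum_qB_{pq}\alpha_{iq}$. By Eqs.~\eqref{eq:coherent} and \eqref{eq:thin} and the chain rule, both sides equal
\[
\sum_{p,q}\sum_{i,j}\alpha_{iq}\bar\alpha_{jq}\big[a_{ip}^\dagger,[\mathsf P(B\alpha),a_{jp}]\big].
\]
Multiply by $e^{\|\alpha\|^2}$ and compare the homogeneous parts in $\alpha$. The series converge absolutely, since the norms of the maps grow at most exponentially with the particle number. This proves the identity for $X=(\alpha\alpha^\dagger)^{\otimes l}$, and these operators span all operators on the symmetric subspace.
\end{proof}

The next bound is what keeps the dimension out of the error.

\begin{lemma}
\label{le:D}
If $W$ has at most $T$ particles in its Fock factor, then $\|\mathcal D(W)\|_1\le4M(T+1)\|W\|_1$.
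\end{lemma}

\begin{proof}
Fix $p$ and write $a_i=a_{ip}$. Its contribution to $\mathcal D(W)$ is
\begin{equation}
\sum_{i,j}\Big(a_i^\dagger W_{ij}a_j-a_i^\dagger a_jW_{ij}-W_{ij}a_ja_i^\dagger+a_jW_{ij}a_i^\dagger\Big).
\end{equation}
The operator $L=\sum_i\ket i\otimes a_i$ has norm at most $\sqrt l$ on $l$ particles, because $L^\dagger L$ counts the particles with label $p$. The operator $N=\sum_{ij}\ket j\bra i\otimes a_i^\dagger a_j$ has norm at most $l$ on $l$ particles. Indeed, it is a sum of $l$ terms, each of which swaps the extra register with one system register and projects the corresponding latent register onto $e_p$.

Up to sign, the first three sums are $L^\dagger WL$, $\Tr_\HH[NW]$ and $\Tr_\HH[W(N+I)]$. The fourth is
\[
\Tr_{\HH\otimes\HH}\big[{\rm SWAP}\,(I\otimes L)W(I\otimes L)^\dagger\big].
\]
Each has trace norm at most $(T+1)\|W\|_1$. Summing over $p$ finishes the proof.
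\end{proof}

For $v\ge0$, let $\mathcal N_v$ be the channel that applies the displacement operator with random amplitude $\sqrt vG$. These channels form a semigroup, and $\mathcal N_k$ maps the vacuum to $\Theta$. Conjugation by a displacement of amplitude $\beta$ is generated by $\sum_x(\beta_x[a_x^\dagger,\cdot\,]+\bar\beta_x[\,\cdot\,,a_x])$. These commutator maps commute with one another, and the Taylor expansion is valid in trace norm on finite operators. Expanding to second order and using $\E G_{ip}\bar G_{jp'}=\rho_{ij}\delta_{pp'}$, we get, for finite $X$,
\begin{equation}
\frac d{dv}\mathcal N_v(X)=\mathcal N_v\big(\mathcal D(\rho\otimes X)\big).
\label{eq:heat}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\delta_0=e^{-\sqrt T}$.

\emph{Step 1: the state before filtering.} Let $w_l=e^{-t}t^l/l!$. Steps 3 and 4 of the algorithm produce the subnormalized state $\Omega=\bigoplus_{l\le T}w_l\Omega_l$. By Proposition~\ref{pr:cons}, $\Tr\Omega_l$ is nonincreasing in $l$. Equation~\eqref{eq:rows} gives $1-\Tr\Omega_T\le(e^2/25)^{m+1}\le\delta_0$. Condition \eqref{eq:cond} and $k\ge1$ give $\sqrt T-\sqrt t\ge T^{1/4}$, so the Poisson tail bound yields
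\[
\sum_{l\ge T}w_l\le e^{-(\sqrt T-\sqrt t)^2}\le\delta_0 .
\]
Hence $\Tr\Omega\ge1-2\delta_0$. Since $lw_l=tw_{l-1}$, Proposition~\ref{pr:cons} also shows that
\begin{equation}
W:=t\,\rho\otimes\Omega-\mathcal E(\Omega)\ge0,\qquad
\Tr W=t\sum_{l=1}^Tw_{l-1}(\Tr\Omega_{l-1}-\Tr\Omega_l)+tw_T\Tr\Omega_T\le2t\delta_0 .
\end{equation}
Write $F(B)=\mathcal F_B(\Omega)$. By Lemmas~\ref{le:laplace} and \ref{le:D}, for $\|B\|\le1$,
\begin{equation}
\big\|\Delta F(B)-t\,\mathcal D(\rho\otimes F(B))\big\|_1
=\big\|\mathcal D\big(({\rm id}\otimes\mathcal F_B)(W)\big)\big\|_1\le8M(T+1)t\delta_0 .
\label{eq:approxheat}
\end{equation}

\emph{Step 2: the cutoff.} Since $m\le6\sqrt T$, we have $\sqrt s-1\ge\sqrt M+\sqrt m+T^{1/4}$. Equation~\eqref{eq:ginibre} gives $\Pr[\|Z\|\ge\sqrt s-1]\le\delta_0$. Outside this event $\chi=1$ and $\nabla\chi=0$. The function $\chi$ is $1$-Lipschitz in Frobenius norm, so $\E\|\nabla\chi\|_2\le\delta_0$. The total failure probability of the algorithm is $f=1-\E\chi\cdot\Tr\Omega\le3\delta_0$.

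\emph{Step 3: interpolation.} For $0\le u\le1$, let
\begin{equation}
Y(u)=\E\big[\chi(Z)F(B_u)\big],\qquad B_u=\sqrt{u/s}\,Z .
\end{equation}
Then $Y(1)$ is the successful part of the output after step 5, and $Y(0)$ is $1-f$ times the vacuum. On the support of $\chi$ we have $\|B_u\|\le1$. The real coordinates of $Z$ have variance $1/2$, and the real Laplacian equals $4\Delta$. Gaussian integration by parts therefore gives, for $u>0$,
\begin{equation}
Y'(u)=\frac1{2\sqrt{us}}\E\big[\chi\,(\partial_ZF)(B_u)\big]
=\frac1s\E\big[\chi\,(\Delta F)(B_u)\big]+\frac1{4\sqrt{us}}\E\big[(\partial_{\nabla\chi}F)(B_u)\big],
\end{equation}
where $\partial_Z$ and $\partial_{\nabla\chi}$ are directional derivatives. Using Eqs.~\eqref{eq:grad} and \eqref{eq:approxheat}, together with $t=ks$ and $s\ge1$, we obtain
\begin{equation}
\big\|Y'(u)-k\,\mathcal D(\rho\otimes Y(u))\big\|_1\le8Mk(T+1)\delta_0+T\delta_0/\sqrt u .
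\end{equation}
The operators $Y(u)$ lie in a fixed finite-dimensional space of finite operators. By Eq.~\eqref{eq:heat} and the contractivity of channels, the same expression bounds the derivative of $u\mapsto\mathcal N_{k(1-u)}(Y(u))$. Integrating from $0$ to $1$ gives
\begin{equation}
\|Y(1)-(1-f)\Theta\|_1\le8Mk(T+1)\delta_0+2T\delta_0 .
\end{equation}
We add the failure branch and use $Mk\le T$. The trace distance to $\Theta$ is then at most $(3+4T(T+1)+T)\delta_0\le12T^2\delta_0$, which proves (i).

\emph{Step 4: the remaining claims.} Measuring the latent register of $G/\|G\|$ gives $p$ with probability $\|g_p\|^2/\|G\|^2$ and leaves the state $g_p/\|g_p\|$. By Poisson splitting, the counts are independent Poisson variables with means $k\|g_p\|^2$ given $G$. This proves (ii).

The gate count follows from that of Definition~\ref{def:ext}, since the other steps sort registers or act on spaces of dimension $O(T)$. Finally, with $\gamma'=\gamma/4$,
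\[
k(\sqrt M+6T^{1/4})^2\le(1+\gamma')Mk+72k\sqrt T/\gamma'\le(1+\gamma')Mk+\gamma'T+36^2k^2/\gamma'^3 .
\]
Since $(1+\gamma')/(1-\gamma')\le1+\gamma$, Eq.~\eqref{eq:cost} implies Eq.~\eqref{eq:cond}.
\end{proof}

\section{Proof of Corollary~\ref{co:scrooge}}
\label{app:scrooge}

\begin{proof}
Let $(\phi,K)$ be a Gaussian sample of mean size $\kappa\ge1$. Let $\mathbb Q$ be its law reweighted by $K/\kappa$, so that $\phi$ has law $\mathsf S_\rho$ under $\mathbb Q$. Fix $b\ge k$. If $k\le K\le b$, accept the sample with probability $K/b$ and keep $k$ of its copies. Otherwise reject it. Put $\beta=\mathbb Q[K\notin[k,b]]$. The acceptance probability is $\kappa(1-\beta)/b$. An accepted sample has the law $\mathbb Q$ conditioned on $k\le K\le b$, so its state is within trace distance $\beta$ of $\mathsf S_\rho^{(k)}$. Accepted samples are independent.

Let $x_i$ be the eigenvalues of $\rho$. Then $\|g\|^2=\sum_ix_i\xi_i$ with independent standard exponential variables $\xi_i$. Thus
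\begin{equation}
\E e^{\theta K}=\prod_i\big(1-\kappa x_i(e^\theta-1)\big)^{-1},\qquad\E K^2=\kappa+\kappa^2(1+\Tr\rho^2)\le3\kappa^2,
\end{equation}
where the first formula holds when all factors are positive.

(i) Taking $\theta=-1/k$ gives $\Pr[K<k]\le e/(1+\kappa(1-e^{-1/k}))\le2ek/\kappa$. Hence $\mathbb Q[K<k]\le2ek^2/\kappa^2$. Taking $e^\theta=1+1/(2\kappa)$ gives $\E e^{K/(3\kappa)}\le2$, and hence $\mathbb Q[K>b]\le Ce^{-b/(6\kappa)}$. We can therefore make $\beta\le\eps/3$ with $\kappa=O(k/\sqrt\eps)$ and $b=O(\kappa\ln(1/\eps))$. Among $O(\ln^2(1/\eps))$ samples, one is accepted with probability at least $1-\eps/3$. Theorem~\ref{th:main} supplies these samples with error at most $\eps/3$ from $\lceil Ck^2/\eps\rceil$ copies.

(ii) Put $L=\ln(2M/\eps)$, $\kappa=k/(1-\gamma)$ and $b=(1+\gamma)\kappa$. Bernstein's inequality for $\|g\|^2$ and the Poisson tail bound give
\[
\Pr[|K-\kappa|>\gamma\kappa]\le2e^{-c\gamma^2/\|\rho\|}+2e^{-c\gamma^2\kappa}.
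\]
By Cauchy--Schwarz, $\beta^2$ is at most three times this probability. The hypotheses thus give $\beta\le\eps/(3M)$. By a Chernoff bound, $(1+C\gamma)M+CL/\gamma$ samples contain $M$ accepted ones with probability at least $1-\eps/3$. Since $L/\gamma\le k$, Theorem~\ref{th:main} supplies them from $T=(1+C\gamma)Mk+O(k^2/\gamma^3)$ copies. Its error is at most $\eps/3$ because $\sqrt T\ge k\ge CL$. Rescaling $\gamma$ by a constant completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

\begin{proof}
The channel $\overline{\mathcal C}$ is covariant. The square root of its Choi operator therefore gives a Stinespring isometry
\[
V:\HH^{\otimes T}\to\HH^{\otimes J}\otimes\mathcal K,\qquad\mathcal K=\overline\HH^{\otimes J}\otimes\HH^{\otimes T},
\]
which intertwines the actions of $U(D)$. Write $E^{\rm in}_{ij}$, $E^{\rm out}_{ij}$ and $E_{ij}$ for the Lie algebra action of $\ket i\bra j$ on the input, the output and $\mathcal K$. Then $VE^{\rm in}_{ij}=(E^{\rm out}_{ij}+E_{ij})V$, $E_{ij}^\dagger=E_{ji}$, and $[E_{ij},E_{ji}]=E_{ii}-E_{jj}$.

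Let $v$ be a unit vector in $(\CC^r)^{\otimes T}$, where $\CC^r$ is the span of the first $r$ basis vectors, and let $w=Vv$. Brackets $\langle\cdot\rangle$ denote expectations in $w$. For $x>r$ and any $i$ we have $E^{\rm in}_{ix}v=0$. Together with Cauchy--Schwarz over the $J$ output registers, this gives
\begin{equation}
E_{ix}w=-E_{ix}^{\rm out}w,\qquad\|E_{ix}w\|^2\le J\langle E_{xx}^{\rm out}\rangle,\qquad\sum_{x>r}\langle E_{xx}^{\rm out}\rangle\le J .
\label{eq:env}
\end{equation}

(i) For $x>r$, the commutation relation and Eq.~\eqref{eq:env} give
\[
\langle E_{11}\rangle=\langle E_{xx}\rangle+\|E_{x1}w\|^2-\|E_{1x}w\|^2\ge-(J+1)\langle E^{\rm out}_{xx}\rangle .
\]
Averaging over $x$, we obtain
\[
\langle E_{11}^{\rm out}\rangle\le\braket{v|E_{11}^{\rm in}|v}+\frac{J(J+1)}{D-r}.
\]
If $v$ is a product of pure states, we may choose the first basis vector freely and take $r=T+1$. This proves Eq.~\eqref{eq:conserve} for pure inputs, and linearity gives the general case.

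(ii) The state $\rho^{\otimes T}$ is a mixture of vectors $v\in(\CC^r)^{\otimes T}$, each lying in one component $\lambda$. It suffices to show that $y=(\Pi\otimes I)Vv$ satisfies $\|y\|^2\le2rk^2/D$ whenever $\lambda_1<k$.

By Pieri's rule, every constituent of $\Sym^k(\HH)\otimes V_\alpha^D$, for a Young diagram $\alpha$, has a first row of length at least $k$. Since $V$ is an intertwiner and $\lambda_1<k$, the vector $y$ involves only those irreducible components of $\mathcal K$ whose highest weight $\nu$ has a negative entry.

The positive entries of such a weight sum to at most $T$, the negative entries sum to at least $-k$, and $\sum_i\nu_i=T-k$. In particular, $\sum_i|\nu_i|\ge T-k+2$. The Casimir operator $\mathsf C=\sum_{i,j}E_{ji}E_{ij}$ has the eigenvalue $\sum_i\nu_i(\nu_i+D+1-2i)$ on this component. Positive entries occur among the first $T$ positions and negative entries among the last $k$. Hence
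\begin{equation}
\braket{y|\mathsf C|y}\ge\big(D(T-k+2)-2T^2-2k^2\big)\|y\|^2 .
\label{eq:cas1}
\end{equation}

We now bound this quantity from above. The projector $\Pi\otimes I$ commutes with all $E_{ij}$. For $x,x'>r$, Eq.~\eqref{eq:env} gives $E_{x'x}y=-(\Pi\otimes I)E_{x'x}^{\rm out}w=0$. It also gives $\sum_{i\le r<x}\|E_{ix}y\|^2\le rk^2$. Moreover, $\sum_{i\le r}E_{ii}y=(T-k)y$. Using the commutation relation and $\|E_{ij}\|\le T+k$, we find
\begin{align}
\braket{y|\mathsf C|y}&=\sum_{i,j\le r}\|E_{ij}y\|^2+2\sum_{i\le r<x}\|E_{ix}y\|^2+(D-r)(T-k)\|y\|^2\notag\\
&\le\big(r^2(T+k)^2+(D-r)(T-k)\big)\|y\|^2+2rk^2 .
\label{eq:cas2}
\end{align}
Equations~\eqref{eq:cas1} and \eqref{eq:cas2} imply $\big(2D-4r^2(T+k)^2\big)\|y\|^2\le2rk^2$. The coefficient on the left is at least $D$, as required.
\end{proof}

\section{Proofs of Theorem~\ref{th:train} and Corollary~\ref{co:latent}}
\label{app:train}

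We use the following tomography bound \cite{GKKT}. For $0<\zeta\le1$, a state on $\CC^d$ can be estimated to operator-norm error $\zeta$, with probability at least $1-\eps$, from $O(d\zeta^{-2}\ln(d/\eps))$ copies. The time is polynomial in $d$ and the number of copies. We may take the estimate to be positive semidefinite, at the cost of a constant factor.

\begin{proof}[Proof of Theorem~\ref{th:train}]
Note that $1/\eps$ and $1/R$ are at most $1/\eta$. Every requirement below that $T$ be large is met by a suitable $T_0={\rm poly}(M/\eta)$.

\emph{Step 1: a pure state with a small latent register.} Apply Theorem~\ref{th:main}(i) with $d=\lceil144\sqrt T/\eps^2\rceil$ in place of $M$, and with $k=T/(\sqrt d+6T^{1/4})^2$. Then $kd\ge(1-\eps)T$. For large $T$ we have $k\ge1$, and the error is at most $\eps$. We may thus assume that we hold $J$ copies of
\[
\Psi=\sum_{p=1}^dAe_p\otimes e_p,\qquad A=(g_1,\dots,g_d)/\|G\| .
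\]
The Gaussian moments satisfy $\E\|d^{-1}\sum_pg_pg_p^\dagger-\rho\|_2^2=1/d$ and ${\rm Var}(\|G\|^2/d)\le1/d$. By Chebyshev's inequality, for large $T$ we have
\begin{equation}
\|AA^\dagger-\rho\|\le\eta,\qquad J\ge(1-2\eps)T
\end{equation}
with probability at least $1-\eps$. Fix such $A$ and $J$, and note that $\|A\|\le\|A\|_2=1$. We use complex-conjugate coordinates on the latent register. In these coordinates its marginal is $S=A^\dagger A$, and applying $\bra v$ to it leaves the system vector $Av$.

\emph{Step 2: ideal latent vectors.} Let $H=AA^\dagger+2\eta I$. Equation~\eqref{eq:promise} gives $R\sigma\le H$. Define
\begin{equation}
b_i=A^\dagger\psi_i,\qquad v_i=(S+2\eta I)^{-1}b_i=A^\dagger H^{-1}\psi_i .
\end{equation}
Then
\begin{equation}
\frac RM\sum_iv_iv_i^\dagger=A^\dagger H^{-1}(R\sigma)H^{-1}A\le A^\dagger H^{-1}A\le I .
\label{eq:povm}
\end{equation}
The residual is $\psi_i-Av_i=2\eta H^{-1}\psi_i$. We have $2\eta H^{-1}\le I$ and $H\ge(R\sigma+2\eta I)/2$. Writing $\sigma_j$ for the eigenvalues of $\sigma$, we get
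\begin{equation}
\frac1M\sum_i\|\psi_i-Av_i\|^2\le2\eta\Tr[\sigma H^{-1}]\le\sum_j\frac{4\eta\sigma_j}{R\sigma_j+2\eta}\le\frac{4r\eta}R+2\eps^2=6\eps^2 .
\label{eq:resid}
\end{equation}

\emph{Step 3: estimation.} Put $\zeta=c\eps^2\eta^2$ with $c$ small. Tomography of the latent register gives $\hat S\ge0$ with $\|\hat S-S\|\le\zeta$, with probability at least $1-\eps$. Since $d=O(\sqrt T/\eps^2)$, this uses at most $\eps T$ copies of $\Psi$ for large $T$.

Let $P$ be the spectral projector of $\hat S$ onto eigenvalues at least $2\zeta$. Then $PSP\ge\zeta P$, so $P$ has rank at most $1/\zeta$. Also,
\[
\|(I-P)b_i\|^2\le\|(I-P)S(I-P)\|\le3\zeta .
\]
Let $O$ be a Hermitian operator on the latent register, and let SWAP exchange the two system registers of $\psi_i\otimes\Psi$. The observable ${\rm SWAP}\otimes O$ has expectation $b_i^\dagger Ob_i$ in this state. We use it to estimate every entry of $Pb_ib_i^\dagger P$, in an orthonormal basis of the range of $P$, to accuracy $\zeta^2$. By Hoeffding's inequality,
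\[
N_s=O\big(\zeta^{-6}\ln(M/(\eps\zeta))\big)
\]
copies of each $\psi_i$ make all estimates correct with probability at least $1-\eps$. This uses $MN_s\le\eps T$ further copies of $\Psi$.

The resulting Hermitian matrix has Frobenius error $O(\zeta)$. Let $\hat b_i\hat b_i^\dagger$ be a nearest positive matrix of rank at most one. Its difference from $Pb_ib_i^\dagger P$ has rank at most two, and hence trace norm $O(\zeta)$. Any two vectors with $x^\dagger y\ge0$ satisfy
\[
\|x-y\|^2\le\|x-y\|\,\|x+y\|=\|xx^\dagger-yy^\dagger\|_1 .
\]
After choosing the irrelevant phase of $\psi_i$, we therefore have $\|\hat b_i-b_i\|=O(\sqrt\zeta)$. Set $\hat v_i=(\hat S+2\eta I)^{-1}\hat b_i$. The resolvent identity gives
\begin{equation}
\|\hat v_i-v_i\|=O\big(\sqrt\zeta/\eta+\zeta/\eta^2\big)\le\eps .
\label{eq:vhat}
\end{equation}

\emph{Step 4: generation.} By Eqs.~\eqref{eq:povm} and \eqref{eq:vhat}, the matrix with columns $\sqrt{R/M}\,\hat v_i$ has norm at most $1+\eps$. Hence the operators $R\hat v_i\hat v_i^\dagger/(M(1+\eps)^2)$, together with a discard outcome, form a measurement. Apply it to the latent registers of $J'=\lfloor(1-4\eps)T\rfloor$ unused copies of $\Psi$. Outcome $i$ occurs with probability
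\[
p_i=\frac{R\|A\hat v_i\|^2}{M(1+\eps)^2},
\]
and every occurrence leaves the same pure state $\phi_i=A\hat v_i/\|A\hat v_i\|$. If $A\hat v_i=0$, choose $\phi_i$ arbitrarily.

Put $h_i=\|A\hat v_i-\psi_i\|$. Equations~\eqref{eq:resid} and \eqref{eq:vhat} give $M^{-1}\sum_ih_i^2=O(\eps^2)$. The cost $c_{\rm tr}(\psi_i,\phi_i)$ is the distance from $\psi_i$ to the complex line through $\phi_i$, so it is at most $h_i$. This proves the first bound in Eq.~\eqref{eq:good}.

Next, $\big|\|A\hat v_i\|^2-1\big|\le2h_i+h_i^2$ implies $\sum_i|p_i-R/M|=O(R\eps)$. The counts satisfy $\E\sum_i|K_i-J'p_i|\le\sqrt{MT}$. For large $T$, Markov's inequality proves the second bound in Eq.~\eqref{eq:good} with probability at least $1-\eps$.

The total probability of failure is $O(\eps)$, and all steps take time ${\rm poly}(n,T)$. The weights of the generated ensemble are within total variation $O(\eps)$ of uniform. Coupling $\phi_i$ with $\psi_i$ as far as the weights allow gives the stated OTL.
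\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:latent}]
Take $R=1$, $\eta=\eps^2/r$ and $M=\lceil1/(\eps\eta^2)\rceil$. Every state in the support of $\mu$ has weight at least $1-\eps^2$ on the span of the $r$ centers, so the eigenvalue condition of Theorem~\ref{th:train} holds. Independence gives $\E\|\sigma-\rho\|_2^2\le1/M$, so Eq.~\eqref{eq:promise} holds with probability at least $1-\eps$.

Partition the support into at most $r$ cells of diameter at most $2\eps$. The expected total variation between the true and empirical cell weights is at most $\sqrt{r/M}\le\eps^2$. With probability at least $1-\eps$, the training ensemble is therefore within OTL $3\eps$ of $\mu$. Theorem~\ref{th:train} and the triangle inequality finish the proof.
\end{proof}

\end{document}
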